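\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Pp}{\mathbf{P}}
\newcommand{\pe}{\pi^{\mathrm{E}}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ks}{K^\star}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\spn}{\operatorname{span}}

\title{\LARGE \bf
Approximating Minimum-Rank Rewards from an Exact Max Entropy Policy
Takes Time $N^{\Theta(1/\epsilon)}$ Under Randomized ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cost of finding a time-varying reward that induces a given max entropy policy exactly and uses as few unknown features as possible. Shehab, Tercan and Ozay formulated this task as a rank minimization and relaxed it with the nuclear norm. We determine how far their method can be improved. We first prove a lower bound: under the randomized Exponential Time Hypothesis (ETH), approximating the minimum rank within a factor $1+\epsilon$ requires time $N^{\Omega(1/\epsilon)}$ for every small fixed $\epsilon$, where $N$ is the input length. This holds for deterministic models with two actions. We then match the exponent up to a constant factor, with a randomized algorithm that achieves the factor $1+\epsilon$ in time $N^{O(1/\epsilon)}$ on every finite model. It needs no identifiability or incoherence assumption. Finally, we construct undiscounted models with $n$ states in which one feature suffices, while every minimizer of the nuclear norm uses at least $\sqrt{n-1}$.
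\end{abstract}

\section{INTRODUCTION}
Inverse Reinforcement Learning (IRL) seeks a reward under which an observed behavior is optimal \cite{ng2000}. Many rewards qualify, because potential-based shaping does not change the optimal policy \cite{ng1999}. For an entropy-regularized agent with a finite horizon, the rewards that induce a given policy form an explicit affine space \cite{cao2021,shehab2024}. Shehab, Tercan and Ozay \cite{source} proposed two rules for choosing a point of this space. One minimizes the number of reward switches, and they solve it in polynomial time. The other minimizes the number of features, which is the rank of the matrix that has the reward at time $t$ as its $t$-th column. For this rule they minimize the nuclear norm instead. The relaxation performs well in their experiments, but comes with no bound on the rank it returns.

Existing theory does not say what guarantee is achievable. Recovery theorems for the nuclear norm rely on conditions such as restricted isometry \cite{recht2010}, whereas here the constraints have matrices of rank one in their null space: adding a time-dependent constant to a reward changes nothing. Without such conditions, rank minimization is hard. Low-rank completion is NP-hard already for rank three \cite{peeters1996}, and its positive semidefinite and bounded-entry versions are NP-hard to approximate within any constant factor \cite{chawin2025}; see also \cite{hardt2014}. Those reductions choose the constraints freely, which shaping does not allow. Our problem is closer in form to minimizing the rank of a Sylvester residual, studied under spectral assumptions in \cite{ferrante2013}. It also resembles minimal controllability and reachability \cite{olshevsky2014,jadbabaie2019}, which count actuated coordinates rather than dimensions and are hard to approximate. Within IRL, the recent work \cite{tran2026} puts a rank prior on policy logits across tasks and gives statistical guarantees; it does not minimize rank over equivalent rewards. We know of no earlier approximation scheme, or lower bound on the running-time exponent, for the problem of \cite{source}.

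In this work, we show that the problem is governed by a short list of integers, namely the controllability indices of the time shift driven by the feature weights. Finding the right list is expensive, but a few extra features allow it to be rounded. For an exactly known policy and inputs of length $N$, our contributions are (1) a lower bound, under randomized ETH, of $N^{\Omega(1/\epsilon)}$ on the time needed for a $(1+\epsilon)$-approximation, (2) a randomized approximation scheme that runs in time $N^{O(1/\epsilon)}$ on all finite models, and (3) an example with $n$ states on which the nuclear norm loses a factor of at least $\sqrt{n-1}$.

\section{PRELIMINARIES}
\subsection{Notation}
We write $[k]=\{1,\dots,k\}$ and index time by $0,\dots,T-1$. A \emph{signal} is a row vector $w\in\Real^{1\times T}$. The shift matrix $S\in\Real^{T\times T}$ is defined by $(wS)(t)=w(t+1)$, with $w(T)=0$. For a linear space $W$ of signals, let
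\[
W^{[\theta]}=W+WS+\dots+WS^{\theta-1},\qquad W^{[0]}=\{0\}.
\]
For a column vector $y\in\Real^T$ and $d\ge1$, the \emph{chain} $(y,d)$ is the list $y,Sy,\dots,S^{d-1}y$.

\subsection{Max Entropy Inverse Reinforcement Learning}
We use the setting of \cite{source}. A Markov Decision Process (MDP) model has $n$ states, $m$ actions, a discount factor $\gamma\in[0,1]$ and a horizon $T$. Row $(s,a)$ of $\Pp\in\Real^{mn\times n}$ is the distribution of the next state, and row $(s,a)$ of $\E\in\Real^{mn\times n}$ is the indicator of $s$. A reward is a matrix $R=[r_0\cdots r_{T-1}]\in\Real^{mn\times T}$, so each row $R(s,a)$ is a signal. Starting from $\nu_T=0$, set
\begin{equation}\label{eq:bellman}
Q_t=r_t+\gamma\Pp\nu_{t+1},\qquad
\nu_t(s)=\log\sum_a e^{Q_t(s,a)}.
\end{equation}
The reward \emph{induces} the expert policy $\pe$ if $\pe_t(a|s)=e^{Q_t(s,a)-\nu_t(s)}$ for all $t,s,a$. Let $\F$ be the set of such rewards.

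\begin{lemma}[\cite{cao2021}]\label{lem:cao}
For a positive policy $\pe$, the matrix with entries $\log\pe_t(a|s)$ belongs to $\F$. For any $L\in\F$,
\begin{equation}\label{eq:F}
\F=\{L+\E V-\gamma\Pp VS \mid V\in\Real^{n\times T}\}.
\end{equation}
\end{lemma}

\subsection{Controllability Indices}
Both of our bounds use the following form of Brunovsk\'y's theorem \cite{brunovsky1970}. We include a proof to fix the conventions.

\begin{lemma}\label{lem:brun}
Let $W$ be a $K$-dimensional space of signals that contains some $w$ with $w(T-1)\ne0$. Then there are $K$ chains $(y_i,d_i)$ that together form a basis of $\Real^T$ and satisfy
\begin{equation}\label{eq:kill}
fy_i=0\quad\text{for all } f\in W^{[d_i-1]}.
\end{equation}
\end{lemma}
\begin{proof}
Let $Z_d$ be the annihilator of $W^{[d-1]}$. Then $Z_1=\Real^T$ and $Z_{d+1}+SZ_{d+1}\subseteq Z_d$. Moreover $Z_d=\{0\}$ for $d>T$, since $w,\dots,wS^{T-1}$ is a triangular basis. We choose the chains in order of decreasing length, so that $\mathcal B_d=\{S^jy_i\mid 0\le j\le d_i-d\}$ is a basis of $Z_d$.

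Let $1\le d\le T$ and suppose this holds for all larger indices. The vectors $S^{d_i-d}y_i$ with $d_i>d$ lie in $Z_d$. They are independent modulo $Z_{d+1}$. Indeed, let $v=\sum_i c_iS^{d_i-d-1}y_i$ satisfy $Sv\in Z_{d+1}$. As $v\in Z_{d+1}$ too, we get $v\in Z_{d+2}$. But $v$ is a combination of $\mathcal B_{d+1}\setminus\mathcal B_{d+2}$, so all $c_i$ vanish. Hence these vectors and $\mathcal B_{d+1}$ extend to a basis of $Z_d$, and each added vector starts a chain of length $d$. In the end $y_i\in Z_{d_i}$, and the number of chains is $|\mathcal B_1|-|\mathcal B_2|=T-\dim Z_2=K$.
\end{proof}

\section{PROBLEM STATEMENTS}
A reward is a time-varying combination of $K$ fixed features exactly when its rank is at most $K$. The optimal value of Problem (P2) in \cite{source} is therefore
\[
\Ks=\min_{R\in\F}\rank R .
\]
We consider an exact and an approximate version.

\begin{problem}\label{prob:exact}
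Given an MDP model and $\pe$, decide whether $\Ks\le K$.
\end{problem}
\begin{problem}\label{prob:approx}
Given an MDP model and $\pe$, return some $R\in\F$ with $\rank R\le(1+\epsilon)\Ks$, together with its rank.
\end{problem}

The policy enters only through the affine space \eqref{eq:F}. We thus take the input to be rational $\Pp$ and $\gamma$ and one rational $L\in\F$, of total bit length $N$. Neither bound hinges on this encoding. In our hard instances, $L$ is simply the table of log-odds of the expert. Our algorithm uses only field operations and zero tests on the data, so it also applies to $L=\log\pe$, with time counted in arithmetic operations.

\emph{Randomized ETH} asserts that, for some $\delta>0$, no bounded-error algorithm decides 3-SAT on $\ell$ variables in time $O(2^{\delta\ell})$. We use it through 1-in-3-SAT \cite{schaefer1978}, where an assignment must make exactly one literal of each clause true. The sparsification lemma \cite{ipz2001} lets us assume $O(\ell)$ clauses. A 3-SAT clause $x\vee y\vee z$ can then be replaced by the 1-in-3 clauses $(\neg x,a,b)$, $(y,b,c)$, $(\neg z,c,d)$ with fresh $a,b,c,d$. So randomized ETH gives $\delta_0>0$ such that 1-in-3-SAT with at most $\ell$ variables and $\ell$ clauses has no bounded-error algorithm with running time $O(2^{\delta_0\ell})$.

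\section{METHODOLOGY}
We prove the lower bound first, and then show that its exponent is attained up to a constant factor.

\subsection{The Lower Bound}
A \emph{request} is a pair $(f,\theta)$ of a signal and a positive integer. A space $W$ \emph{serves} it if $f\in W^{[\theta]}$.

Fix rational $\gamma\in(0,1]$ and $\eta\in[0,1)$. To a list of requests $(f_i,\theta_i)$ we associate a \emph{corridor instance}. It has actions $1,2$, a sink $\bot$, and states $s_{i,0},\dots,s_{i,\theta_i-1}$ for each $i$. We call $s_{i,0}$ an \emph{entry} and put $s_{i,\theta_i}=\bot$. Action $2$ at an entry leads to $\bot$, as do both actions at $\bot$. Every other action at $s_{i,j}$ leads to $s_{i,j+1}$. With probability $\eta$, the move is replaced by a jump to a uniformly random state. The model is deterministic when $\eta=0$, and every state is reachable at every step when $\eta>0$. The expert is uniform away from the entries, and
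\[
\log\frac{\pe_t(1|s_{i,0})}{\pe_t(2|s_{i,0})}=f_i(t).
\]

\begin{theorem}\label{thm:lower}
Assume randomized ETH. There is a constant $\kappa>0$ such that no bounded-error algorithm
\begin{enumerate}
\item[(a)] solves Problem~\ref{prob:exact} in time $O(N^{\kappa K})$, for any fixed, sufficiently large $K$ divisible by $8$; or
\item[(b)] solves Problem~\ref{prob:approx} in time $O(N^{\kappa/\epsilon})$, for any fixed, sufficiently small $\epsilon>0$.
\end{enumerate}
Both statements hold for corridor instances in which all action probabilities lie in $[1/4,3/4]$.
\end{theorem}

The proof passes through a scheduling problem. There are $q$ machines and jobs $\lambda\in[J]$, each with a \emph{width} $\omega_\lambda\in[q]$ and an integer \emph{cap} $\theta_\lambda\ge1$. The \emph{load} of a machine is the number of jobs placed on it. A \emph{schedule} places each job $\lambda$ on $\omega_\lambda$ distinct machines, each of load at most $\theta_\lambda$. Lemmas~\ref{lem:corridor} and~\ref{lem:embed} express this problem through $\Ks$. Lemmas~\ref{lem:system} and~\ref{lem:schedule} show that it is hard even with few machines.

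\begin{lemma}\label{lem:corridor}
Consider a corridor instance and let $\beta=\gamma(1-\eta)$. For a reward $R$, put $D_{i0}=R(s_{i,0},1)-R(s_{i,0},2)$ and $D_{ij}=R(s_{i,j},1)-R(\bot,1)$ for $1\le j<\theta_i$. Then $R\in\F$ if and only if $R(s,1)=R(s,2)$ at all non-entry states and
\begin{equation}\label{eq:conv}
\sum_{j=0}^{\theta_i-1}\beta^jD_{ij}S^j=f_i\quad\text{for all } i.
\end{equation}
Consequently, $\Ks$ is the least dimension of a space that serves all requests.
\end{lemma}
\begin{proof}
At a non-entry state both actions have the same transitions, so the policy is uniform exactly when their rewards agree. Assume that they do, and regard $\nu(s)$ in \eqref{eq:bellman} as a signal. The random jump contributes the same term at every state-action pair. Hence, for $1\le j<\theta_i$,
\[
\nu(s_{i,j})-\nu(\bot)=D_{ij}+\beta\bigl(\nu(s_{i,j+1})-\nu(\bot)\bigr)S .
\]
For $j=0$, the right-hand side is the log-odds at $s_{i,0}$. Unrolling gives \eqref{eq:conv}.

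By \eqref{eq:conv}, the row space of any $R\in\F$ serves the requests. Conversely, if $W$ serves them, then \eqref{eq:conv} has a solution with all $D_{ij}\in W$, since $\beta>0$. Setting the rows of $\bot$ and of $(s_{i,0},2)$ to zero gives some $R\in\F$ with all rows in $W$.
\end{proof}

In particular, we may take $L(s_{i,0},1)=f_i$ and all other rows of $L$ equal to zero.

\begin{lemma}\label{lem:embed}
Given a scheduling instance with largest cap $\bar\theta$, one can construct, in time polynomial in $q$, $J$ and $\bar\theta$, a corridor instance such that $\Ks\le2q$ if and only if a schedule exists. Its action probabilities lie in $[1/4,3/4]$.
\end{lemma}
\begin{proof}
Let $H=J+2q\bar\theta$ and $T=qH$, and cut the horizon into $q$ epochs of length $H$. Let $b_\sigma$ be the indicator signal of the last time in epoch $\sigma$, and let $W_0=\spn\{b_1,\dots,b_q\}$. Put $\rho_\lambda=\lambda/J$. Let $f_{\lambda\sigma}(t)=\rho_\lambda^t$ for $t$ in epoch $\sigma$, and $f_{\lambda\sigma}(t)=0$ otherwise. The requests are
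\[
(b_\sigma,1)\ \text{ for }\sigma\in[q],\quad
(f_{\lambda\sigma},\theta_\lambda)\ \text{ for }\lambda\in[J],\ \sigma\in[\omega_\lambda].
\]
All log-odds lie in $[0,1]$, which gives the bound on the probabilities. The signal $f_{\lambda\sigma}S-\rho_\lambda f_{\lambda\sigma}$ is supported on the last times of epochs. By induction on $j$,
\begin{equation}\label{eq:eigen}
f_{\lambda\sigma}S^j-\rho_\lambda^jf_{\lambda\sigma}\in W_0^{[j]}.
\end{equation}

Suppose a schedule exists. Give the $\omega_\lambda$ signals of job $\lambda$ to its $\omega_\lambda$ machines, one each. Let $w_i$ be the sum of the signals given to machine $i$, and let $W=W_0+\spn\{w_1,\dots,w_q\}$. If machine $i$ has load $d$, then by \eqref{eq:eigen} the space $W^{[d]}$ contains $\sum\rho_\lambda^jf_{\lambda\sigma}$ for $0\le j<d$, where the sum is over the signals of that machine. The $d$ numbers $\rho_\lambda$ involved are distinct. Inverting a Vandermonde matrix shows that each of these signals lies in $W^{[d]}\subseteq W^{[\theta_\lambda]}$. So $\Ks\le 2q$.

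Conversely, let $W$ serve the requests with $\dim W\le2q$. It contains $W_0$, and $b_q(T-1)=1$, so Lemma~\ref{lem:brun} gives at most $2q$ chains $(y_i,d_i)$ with $\sum_id_i=qH$. The space $W_0^{[H]}$ contains all signals, so \eqref{eq:kill} forces $d_i\le H$. Call a chain \emph{short} if $d_i\le\bar\theta$. At least $q$ chains are not short, since otherwise $qH\le(q-1)H+2q\bar\theta$. Thus at most $q$ chains are short.

Form the matrix with a row for each requested $f_{\lambda\sigma}$, a column for each basis vector $S^jy_i$, and entries $f_{\lambda\sigma}S^jy_i$. The signals $f_{\lambda\sigma}$ are independent because $H\ge J$, so this matrix has full row rank. By \eqref{eq:kill} and \eqref{eq:eigen}, the part of row $(\lambda,\sigma)$ that belongs to chain $i$ is
\begin{equation}\label{eq:block}
(f_{\lambda\sigma}y_i)\,\bigl(1,\rho_\lambda,\dots,\rho_\lambda^{d_i-1}\bigr).
\end{equation}
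By \eqref{eq:kill}, it vanishes if $d_i>\theta_\lambda$.

Choose a nonsingular square submatrix that uses all rows, and take its Laplace expansion along the column groups given by the chains. A nonzero term partitions the rows into sets $A_i$ such that the vectors \eqref{eq:block} with $(\lambda,\sigma)\in A_i$ are independent. In particular, they are nonzero and pairwise non-proportional. So the rows in $A_i$ belong to distinct jobs, and $|A_i|\le d_i\le\theta_\lambda$ for each of these jobs. Only short chains can have $A_i\neq\emptyset$. Using the short chains as machines gives a schedule.
\end{proof}

The next lemma starts from the standard encoding of groups of variables and clauses by integers, as in \cite{pw2010}. It then makes all coefficients nonnegative, so that they can serve as numbers of jobs.

\begin{lemma}\label{lem:system}
Consider a 1-in-3-SAT formula with at most $\ell$ variables and $\ell$ clauses, and let $p\in[\ell]$. Put $k=2p$, $M=4^{\lceil\ell/p\rceil}$ and $X=pM$. In time $(pM)^{O(1)}$ one can compute nonnegative integers $\mu_{ijv},c_j\le(pM)^{O(1)}$, for $i,j\in[k]$ and $v\in[M]$, with the following property. The formula is satisfiable if and only if some $x\in\{0,\dots,M\}^k$ satisfies
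\begin{equation}\label{eq:system}
\sum_ix_i\ge X,\qquad
\sum_{j'\le j}\phi_{j'}(x)\le\sum_{j'\le j}c_{j'}\quad\forall j\in[k],
\end{equation}
where $\phi_j(x)=\sum_i\sum_{v=1}^{x_i}\mu_{ijv}$.
\end{lemma}
\begin{proof}
Split the variables, and also the clauses, into $p$ groups of size at most $\lceil\ell/p\rceil$. For $i\le p$, the low-order bits of $x_i$ assign the variables of group $i$. Let $z_{ij}(x_i)$ be the number whose $b$-th digit in base $4$ counts the literals that this assignment makes true in the $b$-th clause of group $j$. Let $\bar z_j$ have digit $1$ for each clause of group $j$. There are no carries in $\sum_i z_{ij}(x_i)$. So the assignment satisfies the formula exactly when $\sum_{i\le p}z_{ij}(x_i)=\bar z_j$ for all $j\le p$.

For $i,j\le p$, set $h_{ij}=z_{ij}$, except that $h_{1j}=z_{1j}-\bar z_j$, and set $h_{i,p+j}=-h_{ij}$. Set $h_{ij}=0$ if $i>p$ or $j=0$. Then $|h_{ij}|\le M$, and the equations above read
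\begin{equation}\label{eq:h}
\textstyle\sum_ih_{ij}(x_i)\le0\qquad\forall j\in[k].
\end{equation}
With $\Delta_{ij}=h_{ij}-h_{i,j-1}$, define
\begin{align*}
\mu_{ijv}&=4M+\Delta_{ij}(v)-\Delta_{ij}(v-1),\\
c_j&=4MX-\textstyle\sum_i\Delta_{ij}(0).
\end{align*}
These are nonnegative since $|\Delta_{ij}|\le2M$. Telescoping gives
\[
\sum_{j'\le j}\bigl(\phi_{j'}(x)-c_{j'}\bigr)
=4Mj\Bigl(\sum_ix_i-X\Bigr)+\sum_ih_{ij}(x_i).
\]
Hence \eqref{eq:system} implies \eqref{eq:h}. Conversely, given a solution of \eqref{eq:h}, reset $x_{p+i}=M-x_i$ for $i\le p$. This preserves \eqref{eq:h} and makes $\sum_ix_i=X$, so \eqref{eq:system} holds.
\end{proof}

\begin{lemma}\label{lem:schedule}
From the data of Lemma~\ref{lem:system} one can construct, in time $(pM)^{O(1)}$, a scheduling instance with $2k$ machines that has a schedule if and only if \eqref{eq:system} has a solution. The number of jobs and the caps are at most $(pM)^{O(1)}$.
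\end{lemma}
\begin{proof}
Write $\bar\mu=\sum\mu_{ijv}$, $\bar c=\sum c_j$ and $G=2k+\bar\mu+\bar c+(k+1)M+1$. The jobs are listed in Table~\ref{tab:jobs}. A filler has width $1$. Every other job has a \emph{home}, which is an interval of machines, and its width is the size of its home.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c|c|c|}
\hline
Job & Copies & Home & Cap\\ \hline
anchor $\sigma$ & $1$ & $[1,\sigma]$ & $\Theta_\sigma$\\
pad $\sigma$ & $G$ & $[\sigma,2k]$ & $\Theta_{2k}$\\
test $(i,j,v)$ & $\mu_{ijv}$ & $[j+1,k+i]$ & $a_{k+i}+v-1$\\
filler & $X+\bar c$ & none & $\Theta_{2k}$\\ \hline
\end{tabular}
\caption{\small Jobs, for $\sigma\in[2k]$, $i,j\in[k]$ and $v\in[M]$.}
\label{tab:jobs}
\end{table}

Here $a_\sigma$ is the number of jobs whose home contains $\sigma$, and
\[
\Theta_j=a_j+c_j,\qquad \Theta_{k+i}=a_{k+i}+M\qquad(i,j\in[k]).
\]
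The pads ensure that $a_{\sigma+1}-a_\sigma\ge G-2k-\bar\mu$, so
\begin{equation}\label{eq:gap}
\Theta_{\sigma+1}-\Theta_\sigma>kM .
\end{equation}
The total width of all jobs is
\begin{equation}\label{eq:total}
\sum_\sigma a_\sigma+\bar c+X=\sum_\sigma\Theta_\sigma-(kM-X).
\end{equation}
Given $x$, call a test $(i,j,v)$ \emph{displaced} if $v\le x_i$. There are $\phi_j(x)$ displaced tests with middle index $j$.

\underline{From a solution to a schedule:} Let $x$ solve \eqref{eq:system}. Give machine $j\le k$ the capacity $\Theta_j$, and machine $k+i$ the capacity $a_{k+i}+x_i$. Place every job other than the fillers on its home. Then, in increasing order of $j$, move each displaced test $(i,j,v)$ from machine $k+i$ to one of the machines $1,\dots,j$. By \eqref{eq:system}, there is always one with spare capacity. Since $\sum_ix_i\ge X$, the total capacity is at least \eqref{eq:total}, so the fillers fit as well.

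Each machine $\sigma$ now has load at most $\Theta_\sigma$. This respects the caps of anchors, pads and fillers. For a test $(i,j,v)$, the machines below $k+i$ have load at most $\Theta_{k+i-1}\le a_{k+i}$, by \eqref{eq:gap}. The test stays on machine $k+i$ only if $x_i\le v-1$. So its cap is respected too.

\underline{From a schedule to a solution:} Number the machines so that their loads satisfy $d_1\le\dots\le d_{2k}$. Anchor $\sigma$ forces $d_\sigma\le\Theta_\sigma$. The loads sum to \eqref{eq:total}, so $d_\sigma\ge\Theta_\sigma-kM$, and $d_{\sigma+1}>\Theta_\sigma$ by \eqref{eq:gap}. Put
\[
x_i=\max\{0,\ d_{k+i}-a_{k+i}\}\in\{0,\dots,M\}.
\]
Since $d_j\le a_j+c_j$ for $j\le k$, Equation~\eqref{eq:total} gives $\sum_ix_i\ge X$.

Fix $j\le k$. A job whose home ends at $\sigma$ has cap at most $\Theta_\sigma$, so it is confined to machines $1,\dots,\sigma$. It therefore occupies at least as many of the first $j$ machines as its home contains. A displaced test $(i,j',v)$ is confined to $1,\dots,k+i-1$, because $d_{k+i}=a_{k+i}+x_i$ exceeds its cap. Its width is $k+i-j'$. If $j'\le j$, it thus occupies at least $j-j'+1$ of the first $j$ machines, one more than its home contains. Summing over the jobs,
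\[
\sum_{\sigma\le j}a_\sigma+\sum_{j'\le j}\phi_{j'}(x)
\le\sum_{\sigma\le j}d_\sigma\le\sum_{\sigma\le j}(a_\sigma+c_\sigma).
\]
So $x$ solves \eqref{eq:system}.
\end{proof}

We can now combine the reductions.

\begin{proof} (of Theorem~\ref{thm:lower})
For $p\le\ell$, Lemmas~\ref{lem:embed}--\ref{lem:schedule} turn a formula into a corridor instance such that $\Ks\le8p$ exactly when the formula is satisfiable. The construction time and the length $N$ are at most $(pM)^C$, for a constant $C$ independent of $p$ and $\ell$. For fixed $p$, this is $O(2^{2C\ell/p})$.

Put $\kappa=\delta_0/(36C)$ and fix $p\ge2C/\delta_0$. If $\Ks\le8p$ could be decided in time $O(N^{18\kappa p})$, the formula could be decided in time $O(2^{\delta_0\ell})$, contrary to randomized ETH. This proves (a).

For (b), take $p=\lfloor1/(9\epsilon)\rfloor$, which is at least $\max\{1,2C/\delta_0\}$ when $\epsilon$ is small. Then $8p\epsilon<1$, so a solution of Problem~\ref{prob:approx} has rank at most $8p$ exactly when $\Ks\le8p$. Since $1/\epsilon\le18p$, the same contradiction follows.
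\end{proof}

We remark that the reduction is polynomial when $p=\ell$. So a deterministic running time polynomial in both $N$ and $1/\epsilon$ is already excluded by $\mathrm P\ne\mathrm{NP}$.

\subsection{A Matching Approximation Scheme}
We return to arbitrary MDP models. For $d\ge1$, let $Y_d$ be the set of all $y\in\Real^T$ for which there exist $\xi_0,\dots,\xi_{d-1}\in\Real^n$ with
\begin{equation}\label{eq:Y}
LS^jy+\E\xi_j-\gamma\Pp\xi_{j+1}=0,\qquad 0\le j\le d-2 .
\end{equation}
This is a linear space, and Gaussian elimination yields a basis. Dropping the last or the first equation shows that
\begin{equation}\label{eq:nest}
Y_{d+1}+SY_{d+1}\subseteq Y_d .
\end{equation}
A \emph{profile} is a multiset of positive integers $d_1,\dots,d_K$, called its \emph{parts}. It is \emph{admissible} if there are $y_i\in Y_{d_i}$ such that the chains $(y_i,d_i)$ together span $\Real^T$. Appending a part preserves admissibility.

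Our strategy is to search over profiles instead of rewards. Algorithm~\ref{alg:main} tries the profiles in a short list $\mathcal L(T,B)$, defined in Lemma~\ref{lem:list}. Its outer loop guesses the last nonzero column of an optimal reward.

\begin{algorithm}
\caption{Rounded Profile Search}\label{alg:main}
\begin{algorithmic}[1]
\Require $\Pp$, $\gamma$, $L\in\F$, accuracy $\epsilon\in(0,1]$
\Ensure A reward $\hat R\in\F$ and its rank
\State \textbf{if} $0\in\F$ \textbf{then return} the zero reward and rank $0$
\State $\hat R\gets L$, \ $B\gets$ least power of two with $B\ge5/\epsilon$
\For{each $\tau\in[T]$ such that some $L^\tau\in\F$ vanishes in all columns $t\ge\tau$}
  \State Compute $Y_d$ for $d<2\tau$, using horizon $\tau$ and the first $\tau$ columns of $L^\tau$
  \For{each profile $(d_i)$ in $\mathcal L(\tau,B)$}
    \State Draw each $y_i\in Y_{d_i}$ with independent basis coefficients, uniform in $[3\tau]$
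    \If{the chains $(y_i,d_i)$ span $\Real^\tau$}
      \State Build $R$ by Lemma~\ref{lem:profile}(b); pad with zeros
      \State \textbf{if} $\rank R<\rank\hat R$ \textbf{then} $\hat R\gets R$
    \EndIf
  \EndFor
\EndFor
\State \Return $\hat R$ and $\rank\hat R$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
For every MDP model, $L\in\F$ and $\epsilon\in(0,1]$, Algorithm~\ref{alg:main} runs in time $(2T)^{O(1/\epsilon)}N^{O(1)}\le N^{O(1/\epsilon)}$. Its output always induces $\pe$ exactly, and has rank at most $(1+\epsilon)\Ks$ with probability at least $2/3$. Moreover, Problem~\ref{prob:exact} has a bounded-error algorithm with running time $(T+1)^KN^{O(1)}$.
\end{theorem}

The proof needs three lemmas. The first translates between ranks and profiles.

\begin{lemma}\label{lem:profile}
(a) If $R\in\F$ has rank $K$ and a nonzero last column, then there is an admissible profile with $K$ parts that sum to $T$.
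(b) Given $K$ chains $(y_i,d_i)$ with $y_i\in Y_{d_i}$ that span $\Real^T$, one can compute some $R\in\F$ of rank at most $K$ in polynomial time.
\end{lemma}
\begin{proof}
(a) Write $R=L+\E V-\gamma\Pp VS$ and apply Lemma~\ref{lem:brun} to its row space. Then $RS^jy_i=0$ for $j\le d_i-2$. This is \eqref{eq:Y} with $\xi_j=VS^jy_i$.

(b) Order the vectors $S^jy_i$, $0\le j<d_i$, by decreasing $d_i-j$, and break ties by $i$. Discard each vector that lies in the span of its predecessors. Suppose $S^jy_i$ is discarded and $j\le d_i-2$. Then $S$ maps each of its predecessors to a predecessor of $S^{j+1}y_i$, so $S^{j+1}y_i$ is discarded too. The remaining basis therefore has the form $\{S^jy_i\mid 0\le j<d_i'\}$ with $0\le d_i'\le d_i$.

Let $\xi_{i,j}$ solve \eqref{eq:Y} for $y_i$, and define $V$ on this basis by $VS^jy_i=\xi_{i,j}$. Then $R=L+\E V-\gamma\Pp VS$ annihilates $S^jy_i$ whenever $j\le d_i'-2$. This covers all but at most $K$ basis vectors.
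\end{proof}

The second lemma is the key step. It shows that one new chain can make up for shortening many others.

\begin{lemma}\label{lem:shave}
Consider an admissible profile and a nonempty set $I$ of its indices. Let $e\ge1$ and $0\le e_i<d_i$, $i\in I$, be integers with
\[
\sum_{i\in I}e_i\le e\le\min_{i\in I}d_i .
\]
Then replacing $d_i$ by $d_i-e_i$ for $i\in I$, and appending the part $e$, gives an admissible profile.
\end{lemma}
\begin{proof}
Let the vectors $y_i$ witness admissibility. Choose pairwise coprime real polynomials $\psi_i$ of degrees $e_i$. By \eqref{eq:nest},
\[
y_i'=\psi_i(S)y_i\in Y_{d_i-e_i},\qquad y'=\sum_{i\in I}y_i\in Y_e .
\]
Any vector in the span of the old chains indexed by $I$ has the form $\sum_{i\in I}g_i(S)y_i$ with $\deg g_i<d_i$. By the Chinese remainder theorem, there is a polynomial $g$ of degree less than $e$ with $g\equiv g_i\pmod{\psi_i}$ for all $i\in I$. Write $g_i-g=\tilde g_i\psi_i$. Since $e\le d_i$, we have $\deg\tilde g_i<d_i-e_i$. Hence
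\[
\sum_{i\in I}g_i(S)y_i=g(S)y'+\sum_{i\in I}\tilde g_i(S)y_i'
\]
lies in the span of the new chains.
\end{proof}

The third lemma uses this operation to round profiles. Its first step adapts linear grouping from bin packing \cite{vega1981}.

\begin{lemma}\label{lem:list}
Let $B$ be a power of two. There is a list $\mathcal L(T,B)$ of profiles with parts less than $2T$, computable from $T$ and $B$ in time $(2T)^{O(B)}$, with the following property. If some profile with $K$ parts that sum to $T$ is admissible, then the list contains an admissible profile with at most $(1+5/B)K$ parts.
\end{lemma}
\begin{proof}
Let $\Lambda=\lfloor\log_2T\rfloor+1$. The \emph{scale} of a part $d\le T$ is $\lfloor\log_2d\rfloor\in\{0,\dots,\Lambda-1\}$. We round the given profile in two steps and then list the possible outcomes.

\underline{Step 1:} Let $u=\max\{1,\lfloor K/(B\Lambda)\rfloor\}$, so that $K/u\le2B\Lambda$. If $u=1$, do nothing. Otherwise, treat each scale $s$ that occurs as follows. Append fewer than $u$ parts equal to $2^s$, to make the number of parts of this scale a multiple of $u$. Sort these parts and cut them into consecutive groups of size $u$. For each $j\in[u]$, apply Lemma~\ref{lem:shave} with $e=2^s$ to the $j$-th members of the groups, lowering each to the smallest member of its group. This is allowed because the groups cover non-overlapping subintervals of $[2^s,2^{s+1})$, so the decrements sum to at most $2^s$.

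At most $2u$ parts are appended per scale, and every value now occurs a multiple of $u$ times. If $u\ge2$, then $u\Lambda\le K/B$. In either case, we obtain an admissible profile that consists of $u$ copies of a profile with $K'$ parts, all at most $T$, where
\[
uK'\le(1+2/B)K,\qquad K'\le K/u+2\Lambda\le4B\Lambda .
\]

\underline{Step 2:} Sort these $K'$ parts. Cut them into $h\le4\Lambda$ consecutive blocks of size $B$ and a remainder of fewer than $B$ parts. Let $s_b$ be the scale of the smallest part of block $b$, and put $s_{h+1}=\Lambda-1$. In each of the $u$ copies, round the parts of block $b$ down to multiples of $\alpha_b=\max\{1,2^{s_b}/B\}$, and append the part $2^{s_b}$. The decrements within a block sum to at most $2^{s_b}$, and the parts remain at least $2^{s_b}$. So Lemma~\ref{lem:shave} applies. The number of parts is now at most
\[
(1+1/B)(1+2/B)K\le(1+5/B)K .
\]

\underline{Counting:} The outcome is determined by the following data.
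\begin{itemize}
\item The number $u$, with at most $T$ choices.
\item The sequence $s_1\le\dots\le s_h$ with $h\le4\Lambda$, with at most $\binom{5\Lambda}{\Lambda}\le2^{5\Lambda}$ choices.
\item The remainder, with at most $(T+1)^B\le2^{B\Lambda}$ choices.
\item For each block $b$, a multiset of $B$ positive multiples of $\alpha_b$ less than $2^{s_{b+1}+1}$.
\end{itemize}
Put $\delta_b=s_{b+1}-s_b$. There are at most $B2^{\delta_b+1}$ such multiples, so the number of choices for block $b$ is at most
\[
\binom{B2^{\delta_b+1}+B}{B}\le\bigl(3(2^{\delta_b+1}+1)\bigr)^B\le2^{B(\delta_b+4)} .
\]
Since $\sum_b\delta_b\le\Lambda$ and $h\le4\Lambda$, the product over all blocks is at most $2^{17B\Lambda}$. Let $\mathcal L(T,B)$ consist of the profiles described by all choices of these data. As $2^\Lambda\le2T$, it has at most $(2T)^{24B}$ members, each with $O(TB\Lambda)$ parts, and they can be enumerated directly.
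\end{proof}

\begin{proof} (of Theorem~\ref{thm:upper})
Fix $\tau$ and $L^\tau$ as in the algorithm. A feasible reward of the instance with horizon $\tau$, padded with zero columns, lies in $\F$: pad its matrix $V$ with zeros as well. So the output always lies in $\F$.

If $\Ks=0$, the first line returns an optimal reward. Otherwise, let $R^\star$ be optimal, with last nonzero column $\tau-1$. The outer loop considers this $\tau$. Write $R^\star-L^\tau=\E V-\gamma\Pp VS$. The matrix $\E$ is injective, so backward induction shows that the columns $t\ge\tau$ of $V$ vanish. Thus the first $\tau$ columns of $R^\star$ are feasible for the instance with horizon $\tau$. By Lemmas~\ref{lem:profile}(a) and~\ref{lem:list}, the list $\mathcal L(\tau,B)$ contains an admissible profile with at most $(1+\epsilon)\Ks$ parts.

For this profile, some $\tau\times\tau$ minor of the matrix of chain vectors is a nonzero polynomial of degree $\tau$ in the basis coefficients. By the Schwartz--Zippel lemma \cite{schwartz1980}, it vanishes at the sampled point with probability at most $\tau/(3\tau)=1/3$. If it does not vanish, Lemma~\ref{lem:profile}(b) gives a reward of rank at most $(1+\epsilon)\Ks$. Each profile costs time polynomial in $N$ and $B$, and $B<10/\epsilon$. This gives the running time.

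For Problem~\ref{prob:exact}, replace $\mathcal L(\tau,B)$ by all profiles with at most $K$ parts that sum to $\tau$. There are at most $(T+1)^K$ of them. Accept if the output has rank at most $K$.
\end{proof}

\section{AN EXAMPLE FOR THE NUCLEAR NORM}
It remains to ask whether the relaxation $\min_{R\in\F}\|R\|_*$ used in \cite{source} already achieves a constant factor. It does not.

\begin{theorem}\label{thm:nuclear}
For every integer $p\ge2$ there is a deterministic instance with two actions, $\gamma=1$, $n=p^2+1$ states and horizon $T=100p^{10}$, such that $\Ks=1$ and every minimizer of the nuclear norm over $\F$ has rank at least $p$.
\end{theorem}
\begin{proof}
Let $\mathcal P$ be the space of signals that are polynomials in $t$ of degree less than $p$, and let $f_1,\dots,f_p$ be an orthonormal basis of it. Take the corridor instance with $\gamma=1$, $\eta=0$ and requests $(f_i,p)$. The signals $w_j(t)=\binom{T-1-t+j}{j}$, $0\le j<p$, also form a basis of $\mathcal P$. Pascal's rule gives $w_j-w_jS=w_{j-1}$ for $j\ge1$. So the span of $w_{p-1}$ serves all requests, and $\Ks=1$.

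We next show that $S$ barely moves the vectors $f_i^\top$. Let $g\in\mathcal P$ have unit norm, and let $\bar g$ be the maximum of $|g|$ on the real interval $[0,T-1]$. Markov's inequality for polynomials \cite{borwein1995} gives $|g'|\le2p^2\bar g/(T-1)$ on this interval. Hence $|g|\ge\bar g/2$ on a subinterval of length $(T-1)/(4p^2)$, which contains at least $T/(8p^2)$ integers. It follows that $\bar g^2\le32p^2/T$, and
\[
\|Sg^\top-g^\top\|^2\le\bar g^2+\frac{4p^4\bar g^2}{T-1}\le\frac{64p^2}{T}<p^{-8}.
\]
Since $\|S\|\le1$, we get $\|S^jg^\top-g^\top\|\le jp^{-4}$.

Now let $R$ minimize the nuclear norm. Then $\|R\|_*\le\|L\|_*=p$, so the signals $D_{ij}$ of Lemma~\ref{lem:corridor} have norm at most $2p$. The signals $\bar D_i=\sum_jD_{ij}$ lie in the row space of $R$. By \eqref{eq:conv},
\[
\bigl|f_if_{i'}^\top-\bar D_if_{i'}^\top\bigr|
\le\sum_{j=0}^{p-1}2p\cdot jp^{-4}<\frac1p
\qquad\forall i,i'\in[p].
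\]
The $p\times p$ matrix $[\bar D_if_{i'}^\top]$ thus differs from the identity by less than $1$ in operator norm, so it is nonsingular. Therefore $\bar D_1,\dots,\bar D_p$ are independent, and $\rank R\ge p$.
\end{proof}

On these instances, the exact search in Theorem~\ref{thm:upper} with $K=1$ finds a reward of rank one with probability at least $2/3$, using polynomially many arithmetic operations. The example concerns the plain nuclear norm. We make no claim about its reweighted variants.

\section{CONCLUSION}
We determined the cost of the rank prior for an exactly known max entropy policy. The minimum number of features can be approximated within $1+\epsilon$ in randomized time $N^{O(1/\epsilon)}$, and under randomized ETH this exponent is optimal up to a constant factor. The nuclear norm, in contrast, can lose a factor $\sqrt{n-1}$. Two limitations remain. The constant in our upper bound is large, so Algorithm~\ref{alg:main} is not yet a practical method. Also, the algorithm and the hard instances both rely on exact linear dependencies, so our bounds do not cover the version of the problem in which the policy is estimated from demonstrations.

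\end{document}
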